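# On Geodesic Convexity of tr(XAX) over Positive Definite Matrices: the Sharp Bures-Wasserstein Threshold and a Complete Flat Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far geodesic convexity of the quadratic cost $\mathrm{tr}(XAX)$ extends under the Bures-Wasserstein (BW) geometry of $n\times n$ symmetric positive definite (SPD) matrices. Han, Mishra, Jawanpuria and Gao state that it holds for every positive semidefinite $A$. We show that this is false. The largest bound on the condition number of $A$ that guarantees convexity is $5+2\sqrt6$ for $n=2$, and is
$$3+\Big(\frac{3\pi^4}{8}+o(1)\Big)\frac{1}{\log^2 n}\qquad\text{as } n\to\infty .$$
Hence the optimal dimension-free bound is exactly $3$. Under the Affine-Invariant (AI) geometry, the cost is geodesic convex only when $A$ is a multiple of the identity. We then construct a complete flat metric under which $\mathrm{tr}(AX)$ and $\mathrm{tr}(XAX)$ are geodesic convex for every positive semidefinite $A$, as are $\pm\log\det X$. At a non-degenerate minimizer of any smooth cost, all but two eigenvalues of its Riemannian Hessian lie between the extreme eigenvalues of the Euclidean Hessian.

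## 1 Introduction

Optimization over SPD matrices arises in covariance estimation, metric learning and the solution of matrix equations. The Riemannian approach equips the cone $\mathbb S^n_{++}$ with a metric and moves along its geodesics. The metric decides which costs are geodesic convex, and therefore which problems come with global guarantees [SH15, ZS16].

Han et al. [HMJG21a] argue for the BW metric over the AI metric on three grounds: better Hessian conditioning, non-negative curvature, and the preservation of geodesic convexity. For the last, their Proposition 1 asserts that $\mathrm{tr}(AX)$, $\mathrm{tr}(XAX)$ and $-\log\det X$ are BW geodesic convex for all $A\succeq0$. The assertion reappears for the generalized BW geometry in [HMJG21b, Proposition 14]. The quadratic is the leading term of the cost they use for Lyapunov equations.

Later works improve the conditioning through parameterized families of metrics [ZYS26, LMJM26], and [ZYS26] transfers BW convexity to the Alpha-Procrustes family. It is also known that the squared BW distance is not geodesic convex [CMRS20], and which powers of the extreme eigenvalues are convex or concave [ACGS21]. To our knowledge, the assertion on the quadratic cost has not been re-examined. We find that it fails, identify how much of it can be recovered, and give a different geometry in which it holds in full. Our contributions are the following.

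- We show that BW geodesic convexity of $\mathrm{tr}(XAX)$ is equivalent to a weighted inequality between the symmetric and skew parts of matrices with real spectrum.
- We prove that the threshold on the condition number $\kappa(A)$ decreases to $3$ as $n$ grows. A lower bound and an explicit construction match up to and including the constant $3\pi^4/8$ in the second term.
- We show that only multiples of the identity are admissible weights for $\mathrm{tr}(XAX)$ under the AI metric, and for $\mathrm{tr}(AX^p)$ with $p>2$ under the BW metric.
- We construct a complete flat metric that makes every cost in Propositions 1 and 2 of [HMJG21a] geodesic convex. At a non-degenerate minimizer, it confines the ill-conditioning caused by the metric to two Hessian eigenvalues.

**Related techniques.** Comparing the two parts of a triangular operator goes back to Matsaev, Gohberg and Krein [GK70], whose determinant method we use. Sharp unweighted Schatten-norm inequalities appear in [Lon26]. Our inequality is a finite-dimensional analogue of the weighted conjugate function problem of Helson and Szegő [HS60]. Lemma 3 refines, for our purpose, the singular value bound of [STZ19], which has an unspecified constant. The constant $1/\pi$ that we need is known for the operator norm of triangular truncation [ACN92] and for conjugates of indicator functions [SW59].

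The flat metric combines two existing devices. One is shifting a matrix along the identity, as in Renegar's method for semidefinite programming [Ren14]. The other is making $\log\det$ linear in the coordinates [AFPA07, Lin19, Bha26].

## 2 Preliminaries

Throughout, $n\ge2$ and logarithms are natural. We write $\mathbb S^n$ and $\mathbb S^n_+$ for the real symmetric and positive semidefinite matrices. Eigenvalues $\lambda_j$ and singular values $s_j$ are in decreasing order, and $\kappa(A)=\lambda_1(A)/\lambda_n(A)$.

**Geodesics.** The BW geodesics through $X$ are [MMP18, BJL19]
$$\gamma(t)=(I+tL)X(I+tL),\qquad L\in\mathbb S^n,\quad I+tL\succ0, \tag{1}$$
with initial velocity $U=LX+XL$. The AI geodesics are $\gamma(t)=X^{1/2}\exp(tX^{-1/2}UX^{-1/2})X^{1/2}$. We denote the two manifolds by $\mathcal M_{\rm bw}$ and $\mathcal M_{\rm ai}$. In both, any two points are joined by a minimizing geodesic.

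**Definition 1 (Geodesic convexity).** A function $f$ is geodesic convex if $f\circ\gamma$ is convex for every minimizing geodesic $\gamma$.

For $f$ of class $C^2$, this holds if and only if, for all $X$ and $U$, the geodesic with $\gamma(0)=X$ and $\gamma'(0)=U$ satisfies
$$(f\circ\gamma)''(0)=\mathrm{tr}\big(\nabla^2f(X)[U]\,U\big)+\mathrm{tr}\big(\nabla f(X)\,\gamma''(0)\big)\ge0. \tag{2}$$
Here $\nabla f$ and $\nabla^2 f$ are the Euclidean derivatives.

**Table 1.** The AI and BW geometries and the shift geometry of Section 3.3.

| | Affine-Invariant | Bures-Wasserstein | Shift |
|---|---|---|---|
| $\gamma''(0)$ | $UX^{-1}U$ | $2LXL$ | $\dfrac{\mathrm{tr}(X^{-1}UX^{-1}U)}{\mathrm{tr}(X^{-1})}\,I$ |
| Curvature | $\le0$ | $\ge0$ | $0$ |
| Complete | yes | no | yes |
| $\mathrm{tr}(AX)$ is convex iff | $A\succeq0$ | $A\succeq0$ | $\mathrm{tr}A\ge0$ |
| Optimal dimension-free bound on $\kappa(A)$ for convexity of $\mathrm{tr}(XAX)$ | $1$ | $3$ | $\infty$ |

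## 3 Comparing geometries on quadratic costs

This section first reduces BW geodesic convexity of $f_A(X):=\mathrm{tr}(XAX)$ to a matrix inequality, from which we obtain the threshold. We then treat the AI geometry and higher powers, and end with the flat geometry. All proofs are in the supplementary material.

**A key observation.** Along (1), the second derivative of $f_A$ depends on $X$ and $L$ only through the product $LX$. For a real square matrix $M$, write $S=(M+M^\top)/2$ and $K=(M-M^\top)/2$, and set
$$q_A(M):=3\,\mathrm{tr}(AS^2)-\mathrm{tr}(AK^\top K).$$

**Lemma 1.** *Let $A\in\mathbb S^n$. Along (1), $(f_A\circ\gamma)''(0)=4q_A(LX)$. The cost $f_A$ is geodesic convex on $\mathcal M_{\rm bw}$ if and only if $q_A(M)\ge0$ for every $M\in\mathbb R^{n\times n}$ with real spectrum.*

If $M$ has real spectrum, then
$$\Lambda:=\|S\|_{\rm F}^2-\|K\|_{\rm F}^2=\mathrm{tr}(M^2)\ge0. \tag{3}$$
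Thus $q_A(M)\ge3\lambda_n(A)\|S\|_{\rm F}^2-\lambda_1(A)\|K\|_{\rm F}^2\ge0$ whenever $\kappa(A)\le3$.

**Remark 1.** Equality in this estimate at $\kappa(A)=3$ requires $S$ and $K$ to act on orthogonal subspaces. A non-zero $K$ would then give $M$ a non-real eigenvalue. The threshold therefore depends on how well the two parts can be separated while the spectrum stays real.

### 3.1 Convexity threshold under the BW metric

**Definition 2.** Let $\kappa_n$ be the supremum of all $\kappa\ge1$ such that $f_A$ is geodesic convex on $\mathcal M_{\rm bw}$ for every $A\in\mathbb S^n_{++}$ with $\kappa(A)\le\kappa$.

**Theorem 1 (Sharp threshold).** *We have $5+2\sqrt6=\kappa_2\ge\kappa_3\ge\dots\ge3$ and*
$$\lim_{n\to\infty}(\kappa_n-3)\log^2n=\frac{3\pi^4}{8}.$$

The upper bound comes from a nilpotent Toeplitz matrix whose symbol stays close to the real and imaginary axes. The lower bound tests $M^2$ against a triangular matrix whose weights solve a Riccati equation.

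The failure is not restricted to specially designed weights.

**Proposition 1.** *Let $A\in\mathbb S^n_{++}$. The cost $f_A$ is not geodesic convex on $\mathcal M_{\rm bw}$ if $\kappa(A)>5+2\sqrt6$, or if $\lambda_k(A)>\kappa_k\,\lambda_{n+1-k}(A)$ for some $2\le k\le n$.*

**Remark 2.** The proof in [HMJG21a] takes the symmetric part of a product of two positive semidefinite matrices to be positive semidefinite. It also takes $\mathrm{tr}(AZ^2)\ge0$ for a non-symmetric $Z$. Neither holds in general. Our counterexamples do not affect the statements there on linear, log-det and spectral costs.

### 3.2 The AI metric and higher powers

**Proposition 2.** *Let $A\in\mathbb S^n_+$ and $p>2$. The following are equivalent:*

1. *$A$ is a multiple of $I$;*
2. *$\mathrm{tr}(XAX)$ is geodesic convex on $\mathcal M_{\rm ai}$;*
3. *$\mathrm{tr}(AX^p)$ is geodesic convex on $\mathcal M_{\rm bw}$.*

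The BW metric thus has a real advantage over the AI metric on this cost. Degree two is the highest degree at which it admits a non-scalar weight.

### 3.3 A complete flat geometry with no threshold

Two familiar flat metrics do not remove the restriction satisfactorily. The Euclidean metric keeps $f_A$ convex, but its geodesics leave the cone in finite time. The Log-Euclidean metric is complete, but it loses some linear costs with $A\succeq0$, because the exponential is not matrix convex.

The gradient $\nabla f_A=AX+XA$ can be indefinite, but its trace is non-negative when $A\succeq0$. By (2), we should therefore look for geodesics that accelerate along $I$. Let $U^\circ=U-\frac{\mathrm{tr}U}{n}I$, and define the *shift metric*
$$g_{\rm sh}(U,V)=\mathrm{tr}(U^\circ V^\circ)+\mathrm{tr}(X^{-1}U)\,\mathrm{tr}(X^{-1}V). \tag{4}$$
We write $\mathcal M_{\rm sh}=(\mathbb S^n_{++},g_{\rm sh})$.

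**Theorem 2.**

*(a) The map $X\mapsto(X^\circ,\log\det X)$ is an isometry from $\mathcal M_{\rm sh}$ onto a Euclidean space. In particular, $\mathcal M_{\rm sh}$ is complete and flat.*

*(b) Let $f$ be Euclidean convex on $\mathbb S^n_{++}$, with $f(X+sI)\ge f(X)$ for all $X\succ0$ and $s\ge0$. Then $f+c\log\det$ is geodesic convex on $\mathcal M_{\rm sh}$ for every $c\in\mathbb R$. This covers $\mathrm{tr}(AX)$ and $\mathrm{tr}(XAX)$ for all $A\succeq0$, and $\sum_{j\le k}h(\lambda_j(X))$ for all increasing convex $h$.*

*(c) For every complete Riemannian metric on $\mathbb S^n_{++}$, the matrices $A\in\mathbb S^n$ for which $\mathrm{tr}(AX)$ is geodesic convex lie in a closed half-space. For $g_{\rm sh}$, they fill the half-space $\{\mathrm{tr}A\ge0\}$.*

By (c), no complete metric has a strictly larger family of convex linear costs. Evaluating the exponential map of $g_{\rm sh}$ takes one symmetric eigenvalue computation and the solution of one monotone scalar equation.

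### 3.4 Spectrum of the Riemannian Hessian at optimality

When the Euclidean Hessian at a minimizer $X^*$ is well conditioned, the Riemannian Hessian has condition number of order $\kappa(X^*)$ on $\mathcal M_{\rm bw}$ and $\kappa(X^*)^2$ on $\mathcal M_{\rm ai}$ [HMJG21a, Lemma 1]. The Alpha-Procrustes metric with $\alpha=1$ removes this dependence [ZYS26], but it is incomplete. The complete metric (4) differs from the Euclidean one by a form of rank at most two, which gives the following.

**Theorem 3.** *Let $X^*\succ0$ be a local minimizer of a $C^2$ cost $f$. Suppose that the eigenvalues of $\nabla^2f(X^*)$ lie in $[h_-,h_+]$ with $h_->0$, and put $\kappa_H=h_+/h_-$. On $\mathcal M_{\rm sh}$, all eigenvalues of $\mathrm{Hess}f(X^*)$ other than the smallest and the largest, counted with multiplicity, lie in $[h_-,h_+]$.*

*In exact arithmetic, the conjugate gradient method for a linear system with operator $\mathrm{Hess}f(X^*)$ reduces the energy norm of the error by a factor $\varepsilon\in(0,1)$ within*
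$$2+\Big\lceil\tfrac12\sqrt{\kappa_H}\,\log\frac{2\kappa_H\big(1+\|(X^*)^{-1}\|_{\rm F}^2\big)}{\varepsilon}\Big\rceil$$
*iterations.*

Such systems are the limiting form of the inner problems of the Riemannian trust region method. If $\lambda_1(X^*)\ge1$, then $\|(X^*)^{-1}\|_{\rm F}^2\le n\,\kappa(X^*)^2$, so the count is logarithmic in $\kappa(X^*)$. The usual condition number bounds grow as $\sqrt{\kappa(X^*)}$ for BW and as $\kappa(X^*)$ for AI.

## 4 Examples

**Case 1 (A $2\times2$ counterexample).** Take
$$A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad X=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad L=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$
The geodesic (1) is defined for $|t|\le1/3$ and has first row $(1+t^2,\;1-2t^2)$. Hence $f_A(\gamma(t))=2-2t^2+5t^4$, which has a strict local maximum at $t=0$.

**Case 2 (Regularization).** Suppose $\lambda_1(A)>3\lambda_n(A)>0$. The cost $f_A+\rho\|X\|_{\rm F}^2=f_{A+\rho I}$ is BW geodesic convex when $\rho\ge(\lambda_1(A)-3\lambda_n(A))/2$. No smaller $\rho\ge0$ works in all dimensions. This follows from Theorem 1 and Proposition 1 by giving both extreme eigenvalues a large multiplicity.

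**Case 3 (Sample covariance matrices).** Let $A=ZZ^\top/m$, where $Z$ is an $n\times m$ standard Gaussian matrix and $m/n\to c>1$. Almost surely, the empirical spectrum converges to the Marchenko-Pastur law with support $[(1-c^{-1/2})^2,(1+c^{-1/2})^2]$, and the extreme eigenvalues converge to the endpoints [BS10]. For each fixed $k$, therefore,
$$\frac{\lambda_k(A)}{\lambda_{n+1-k}(A)}\to\Big(\frac{\sqrt c+1}{\sqrt c-1}\Big)^2.$$
This limit equals $3$ at $c=7+4\sqrt3\approx13.9$. Almost surely, for large $n$, the cost $f_A$ is BW geodesic convex if $c>7+4\sqrt3$ and is not if $c<7+4\sqrt3$.

## 5 Conclusion and discussion

We have shown that $3$ is the optimal dimension-free bound on $\kappa(A)$ for BW geodesic convexity of $\mathrm{tr}(XAX)$, and found the exact rate at which the finite-dimensional thresholds approach it. The restriction is not forced by the cone, since a complete flat metric removes it.

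We do not know $\kappa_n$ exactly for any $n\ge3$. Theorem 3 is local, and its two exceptional eigenvalues can be far from the others. It therefore gives no improvement for steepest descent. We have not evaluated the shift metric numerically.

---

# Supplementary

## A Proofs for Section 3.1: Reduction and finite-dimensional bounds

**Proof of Lemma 1.** Let $M=LX$. Then $\gamma'(0)=2S$ and $\gamma''(0)=2LXL$, so
$$(\gamma^2)''(0)=8S^2+2M^2+2(M^\top)^2=12S^2+4K^2=4(3S^2-K^\top K).$$
Taking the trace against $A$ gives the formula.

The matrix $LX$ is similar to $X^{1/2}LX^{1/2}$, so it has real spectrum. Conversely, if $M=V\Delta V^{-1}$ with $V$ real and $\Delta$ real diagonal, then $M=LX$ for $L=V\Delta V^\top$ and $X=(VV^\top)^{-1}$. Such matrices are dense among real matrices with real spectrum, as one sees by perturbing the diagonal of the Schur form. Continuity of $q_A$ finishes the proof. ∎

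We record two facts. First, if $V\in\mathbb R^{n\times k}$ has orthonormal columns and $M\in\mathbb R^{k\times k}$ has real spectrum, then $VMV^\top$ has real spectrum and
$$q_A(VMV^\top)=q_{V^\top AV}(M). \tag{5}$$
Second, split $D=3S^2-K^\top K=D_+-D_-$ into its positive and negative parts. Let $Q$ be the orthogonal projection onto the range of $D_-$, and let $P=I-Q$. For $I\preceq A\preceq\kappa I$,
$$q_A(M)\ge\mathrm{tr}D_+-\kappa\,\mathrm{tr}D_-=q_{P+\kappa Q}(M). \tag{6}$$

**Proof of Theorem 1, first claim.** The bound $\kappa_n\ge3$ was shown after (3). For $B\in\mathbb S^n_{++}$, the matrix $\mathrm{diag}(B,\lambda_1(B))$ has the same condition number as $B$. Hence (5) gives $\kappa_{n+1}\le\kappa_n$.

For $n=2$, take $A=\mathrm{diag}(\lambda_1,\lambda_2)$ and write
$$M=\begin{pmatrix}s+x&y+k\\y-k&s-x\end{pmatrix}.$$
The spectrum is real if and only if $k^2\le x^2+y^2$, and
$$q_A(M)=(\lambda_1+\lambda_2)(3s^2+3x^2+3y^2-k^2)+6(\lambda_1-\lambda_2)sx.$$
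The minimum over admissible $y,k$ is $(\lambda_1+\lambda_2)(3s^2+2x^2)+6(\lambda_1-\lambda_2)sx$. This form is non-negative if and only if $3(\lambda_1-\lambda_2)^2\le2(\lambda_1+\lambda_2)^2$. So for $n=2$, the cost $f_A$ is geodesic convex if and only if $\kappa(A)\le5+2\sqrt6$. ∎

The limit in Theorem 1 is proved in Sections B and C.

**Proof of Proposition 1.** For the first condition, apply (5) to the two extreme eigenvectors of $A$ and use the case $n=2$.

For the second, let $\kappa=\lambda_k(A)/\lambda_{n+1-k}(A)>\kappa_k$. By Lemma 1 and (6), some $k\times k$ matrix $M$ with real spectrum has $\mathrm{tr}D_+<\kappa\,\mathrm{tr}D_-$. Since $\kappa>1$, the first $k$ and the last $k$ indices are disjoint. Fix orthonormal eigenbases of $D$ and $A$. Let $V$ send the eigenvectors of $D$ with negative eigenvalues to distinct members of the first $k$ eigenvectors of $A$, and the others to distinct members of the last $k$. Then
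$$q_A(VMV^\top)\le\lambda_{n+1-k}(A)\,\mathrm{tr}D_+-\lambda_k(A)\,\mathrm{tr}D_-<0.\qquad∎$$

## B Proofs for Section 3.1: Lower bound on the threshold

### B.1 Preliminaries

For a Hermitian matrix $F$, define the skew-Hermitian matrix $\mathcal HF$ by $(\mathcal HF)_{jl}=\mathrm{sgn}(l-j)F_{jl}$. Then $F+\mathcal HF$ is upper triangular and has the same diagonal as $F$. Moreover,
$$\mathrm{tr}(E\,\mathcal HF)=-\mathrm{tr}(F\,\mathcal HE),\qquad\|\mathcal HF\|_{\rm F}\le\|F\|_{\rm F}.$$
We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$.

**Lemma 2.** *Let $r,k\ge1$, and let $E,F$ be orthogonal projections on $\mathbb C^n$ with $\mathrm{rank}\,E\le r$ and $\mathrm{rank}\,F=k$. Then*
$$|\mathrm{tr}(E\,\mathcal HF)|\le k\Big(\frac1\pi\log_+\frac rk+3\Big).$$

**Proof.** Let $iy_1,\dots,iy_n$ be the eigenvalues of $\mathcal HF$. They satisfy $\sum y_j=0$ and $\sum y_j^2\le k$.

For $t>0$ and $s\in[0,1]$, put $Z_s=tI+sF+\mathcal HF$. Its Hermitian part is at least $tI$. Hence $\|Z_s^{-1}\|_2\le1/t$, and $Z_s^{-1}$ has positive definite Hermitian part. It follows that
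$$\frac{d}{ds}\log|\det Z_s|=\mathrm{Re}\,\mathrm{tr}(FZ_s^{-1})\ge0.$$
Since $Z_1$ is triangular,
$$\frac12\sum_j\log\Big(1+\frac{y_j^2}{t^2}\Big)\le\sum_j\log\Big(1+\frac{F_{jj}}t\Big)\le\frac kt. \tag{7}$$

Next, $\mathrm{tr}Z_1^{-1}$ is real, and $|\mathrm{tr}(Z_0^{-1}-Z_1^{-1})|=|\mathrm{tr}(Z_0^{-1}FZ_1^{-1})|\le k/t^2$. Taking imaginary parts and using $\sum y_j=0$ gives
$$\Big|\sum_j\frac{y_j^3}{t^2+y_j^2}\Big|=t^2\Big|\sum_j\frac{y_j}{t^2+y_j^2}\Big|\le k. \tag{8}$$

Now let $t\le1$. We use the identity
$$y\arctan\frac yt=\frac t2\log\Big(1+\frac{y^2}{t^2}\Big)+\frac12\int_t^\infty\log\Big(1+\frac{y^2}{\tau^2}\Big)d\tau ,$$
whose two sides have the same derivative in $t$ and vanish as $t\to\infty$. Sum it over the $y_j$. Apply (7) to the first term and to the range $\tau\le1$, and apply $\log(1+x)\le x$ to the range $\tau\ge1$. This gives
$$\sum_jy_j\arctan\frac{y_j}t\le k\log\frac1t+\frac{3k}2. \tag{9}$$

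Consider
$$h(x)=\frac{x\arctan x}{\pi}+\frac{x^3}{2(1+x^2)}+\frac12\log(1+x^2).$$
We claim that $h(x)\ge(x-1)_+$. Note that $x\arctan x\ge\frac\pi2|x|-1$.

- For $x\ge0$, we have $h\ge0$ and $h\ge x-\frac1\pi-\frac14$.
- For $-1\le x\le0$, we have $\log(1+x^2)\ge x^2/(1+x^2)\ge|x|^3/(1+x^2)$, so $h\ge0$.
- For $x\le-1$, we have $h\ge\frac12\log2-\frac1\pi>0$.

Thus, for either sign, (7)–(9) give
$$\sum_j(\pm y_j-t)_+\le t\sum_jh(\pm y_j/t)\le\frac k\pi\log\frac1t+2k.$$
Finally, let $Y=-i\mathcal HF$. Since $\pm Y\preceq tI+(\pm Y-tI)_+$,
$$\pm\mathrm{tr}(EY)\le rt+\frac k\pi\log\frac1t+2k.$$
Choose $t=\min(1,k/r)$. ∎

**Lemma 3.** *Let $(a_j)_{j\le n}$ and $(b_j)_{j\le n}$ be non-negative and non-increasing, and put $c_j=a_j+b_j$. Let $u_1,u_2,\dots$ and $v_1,v_2,\dots$ be two orthonormal families in $\mathbb R^n$, and let $R=\sum_ja_ju_ju_j^\top-\sum_jb_jv_jv_j^\top$. Then*
$$s_j(\mathcal HR)\le4c_1+\frac1\pi\sum_{r=j+1}^nc_r\log\frac r{r-1},\qquad1\le j\le n.$$

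**Proof.** Set $a_{n+1}=b_{n+1}=c_{n+1}=0$. Then
$$R=\sum_{r=1}^n\big[(a_r-a_{r+1})E_r-(b_r-b_{r+1})E_r'\big],$$
where $E_r=\sum_{j\le r}u_ju_j^\top$ and $E_r'=\sum_{j\le r}v_jv_j^\top$ are projections of rank at most $r$.

Since $\mathcal HR$ is real and skew, the spectrum of $i\mathcal HR$ is symmetric about zero. So $s_j(\mathcal HR)=\lambda_k(i\mathcal HR)$ for $k=\lceil j/2\rceil$. Let $F$ project onto $k$ leading eigenvectors of $i\mathcal HR$. By Lemma 2 and $k\ge j/2$,
$$s_j(\mathcal HR)\le\frac{|\mathrm{tr}(F\,\mathcal HR)|}k=\frac{|\mathrm{tr}(R\,\mathcal HF)|}k\le\sum_{r=1}^n(c_r-c_{r+1})\Big(\frac1\pi\log_+\frac rj+4\Big).$$
Summation by parts gives the claim. ∎

### B.2 Proof of the lower bound

Fix $\theta_0\in(0,\pi/4)$. In this subsection, implied constants and the meaning of "large $n$" depend only on $\theta_0$.

**Step 1: the weights.** Put
$$\omega=\frac{\pi/2-2\theta_0}{\log n},\qquad\epsilon=\frac32\pi^2\omega^2,\qquad\sigma(\tau)=\frac{3\pi\omega}2\tan(\theta_0+\omega\tau),\quad0\le\tau\le\log n.$$
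The function $\sigma$ is positive, increasing and convex. It solves $\pi\sigma'=\epsilon+\frac23\sigma^2$. Define
$$\sigma_j=\sigma\Big(\log\frac nj\Big),\qquad a_j=\frac{\sigma_j^2}2,\qquad b_j=\epsilon+\frac{\sigma_j^2}6.$$
Then $c_j=a_j+b_j=\pi\sigma'(\log(n/j))$, and convexity gives
$$\frac{c_r}\pi\log\frac r{r-1}\le\sigma_{r-1}-\sigma_r.$$
Both $\sigma_1$ and $\sigma_n$ are of order $1/\log n$, whereas $c_1=O(1/\log^2n)$. So for large $n$, every $R$ as in Lemma 3 satisfies
$$s_j(\mathcal HR)\le4c_1+\sigma_j-\sigma_n\le\sigma_j\qquad\text{for all }j. \tag{10}$$

**Step 2: the quantity to control.** Let $M$ have real spectrum, and let $I\preceq A\preceq\kappa I$ with $\kappa\ge3$. After an orthogonal change of basis, $M$ is upper triangular. Take $P,Q$ from (6), and put $\alpha=\|QS\|_{\rm F}$ and $\beta=\|PK\|_{\rm F}$. By (3) and (6),
$$q_A(M)\ge3\Lambda+(\kappa-1)(3\alpha^2+\beta^2)-(\kappa-3)\|K\|_{\rm F}^2\ge\Gamma-(\kappa-3)\|K\|_{\rm F}^2, \tag{11}$$
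where $\Gamma:=3\Lambda+6\alpha^2+2\beta^2$. We bound $\|K\|_{\rm F}^2$ in terms of $\Gamma$.

**Step 3: the test matrix.** Let $(\mu_j,u_j)$ be orthonormal eigenpairs of $PS^2P$ on the range of $P$. Let $(\nu_j,v_j)$ be those of $QK^\top KQ$ on the range of $Q$. Order both lists by decreasing eigenvalue. Form $R$ as in Lemma 3 and set $N=\mathcal HR$.

Both $R+N$ and $M^2$ are upper triangular, so
$$\mathrm{tr}\big((R+N)M^2\big)=\sum_jR_{jj}M_{jj}^2\le c_1\Lambda.$$
The symmetric and skew parts of $M^2$ are $S^2-K^\top K$ and $SK+KS$. Transposition gives $\mathrm{tr}(NKS)=\mathrm{tr}(NSK)$. Therefore
$$\mathrm{tr}\big(R(S^2-K^\top K)\big)\le c_1\Lambda+2|\mathrm{tr}(NSK)|. \tag{12}$$
Since $\sum a_ju_ju_j^\top\preceq c_1P$ and $\sum b_jv_jv_j^\top\preceq c_1Q$, the left side satisfies
$$\mathrm{tr}\big(R(S^2-K^\top K)\big)\ge\sum_ja_j\mu_j+\sum_jb_j\nu_j-c_1(\alpha^2+\beta^2). \tag{13}$$

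For the right side, write
$$SK=(PS)(PK)+(SQ)(KQ)+(QS)(PK)+(SQ)(KP).$$
The Cauchy-Schwarz inequality and $\|N\|_2\le\sigma_1$ give
$$|\mathrm{tr}(NSK)|\le\beta\|NPS\|_{\rm F}+\alpha\|KQN\|_{\rm F}+2\sigma_1\alpha\beta.$$
By von Neumann's trace inequality and (10),
$$\|NPS\|_{\rm F}^2\le\sum_j\sigma_j^2\mu_j,\qquad\|KQN\|_{\rm F}^2\le\sum_j\sigma_j^2\nu_j.$$
Using $2\beta x\le2\beta^2+x^2/2$ and $2\alpha x\le6\alpha^2+x^2/6$, we obtain
$$2|\mathrm{tr}(NSK)|\le\sum_j\frac{\sigma_j^2}2\mu_j+\sum_j\frac{\sigma_j^2}6\nu_j+6\alpha^2+2\beta^2+2\sigma_1(\alpha^2+\beta^2). \tag{14}$$

**Step 4: conclusion.** Insert (13) and (14) into (12). The sums containing $\sigma_j^2$ cancel by the choice of $a_j$ and $b_j$, which leaves
$$\epsilon\sum_j\nu_j\le c_1\Lambda+6\alpha^2+2\beta^2+(c_1+2\sigma_1)(\alpha^2+\beta^2).$$
Since $\sum\nu_j=\|K\|_{\rm F}^2-\beta^2$ and $\epsilon\le c_1$, it follows that
$$\epsilon\|K\|_{\rm F}^2\le(1+c_1+\sigma_1)\,\Gamma.$$
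By (11) and Lemma 1, $\kappa_n\ge3+\epsilon/(1+c_1+\sigma_1)$ for large $n$. Hence
$$\liminf_{n\to\infty}(\kappa_n-3)\log^2n\ge\frac32\pi^2\Big(\frac\pi2-2\theta_0\Big)^2.$$
Letting $\theta_0\to0$ gives the lower bound $3\pi^4/8$. ∎

## C Proofs for Section 3.1: The matching construction

Fix $c>3\pi^4/8$. Implied constants in this section depend only on $c$. For large $n$, put
$$\delta=\frac{\log^8n}{n},\qquad\ell=\log\frac1\delta,\qquad\omega=\frac\pi{2\ell},\qquad\kappa=3+\frac c{\ell^2}.$$
We construct $A$ with $I\preceq A\preceq\kappa I$ and a real nilpotent $M$ with $q_A(M)<0$. Since $\ell/\log n\to1$, this proves the upper bound in Theorem 1.

**Step 1: the symbol.** Using principal branches, define
$$\xi(z)=1+\delta+z^4,\qquad\Phi(z)=z\,\xi(z)^{-1/2}\cos\Big(\omega\log\xi(z)+\frac{\omega\pi}4z^2\Big).$$
On the closed unit disc, $\mathrm{Re}\,\xi\ge\delta$, so $\Phi$ is analytic in a neighbourhood of the disc. It is odd and has real Taylor coefficients $\Phi_k$.

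Write $\Phi(e^{i\theta})=u+iv$. Let $w(\theta)=1$ where $\cos2\theta>0$, and $w(\theta)=\kappa$ elsewhere. The functions $u^2$, $v^2$ and $w$ are even and $\pi$-periodic. It is therefore enough to consider $J_+=(0,\pi/4)$ and $J_-=(\pi/4,\pi/2)$. Since $\Phi(0)=0$, the integrals of $u^2$ and $v^2$ over $(0,\pi/2)$ agree. Hence
$$\mathcal I:=\int_0^{\pi/2}w\,(3u^2-v^2)=(\kappa-1)\Big(\int_{J_+}v^2+3\int_{J_-}u^2\Big)-\frac{\kappa-3}2\int_0^{\pi/2}|\Phi|^2. \tag{15}$$

**Step 2: boundary values.** Put $x=|\theta-\pi/4|$ and $s=\log(1+x/\delta)$. On each of $J_\pm$, the variable $s$ ranges over an interval $(0,\ell+O(1))$, and $x\le e^{s-\ell}$. The error function
$$\varrho(s)=\omega+(1+s)e^{-s}+e^{s-\ell}$$
is bounded on this interval and has integral $O(1)$.

From $1+z^4=2\cos(2\theta)e^{2i\theta}$, we have $\xi=re^{\pm i\psi}$ on $J_\pm$, where
$$re^{i\psi}=\delta+2\sin(2x)\,e^{i(\pi/2-2x)}.$$
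Both summands have arguments in $[0,\pi/2]$, so $r$ is comparable to $x+\delta$. Also $r=4x+O(\delta+x^2)$. Consequently,
$$\log r=s-\ell+O(1),\qquad\frac{dx}r=\Big(\frac14+O(\varrho)\Big)ds. \tag{16}$$

Write $\psi=\pi/2-2x-2\phi$. Then $0\le2\phi\le\pi/2$ and $\sin2\phi\le\delta/r$, so $\phi=O(e^{-s})$. Direct substitution gives
$$z\xi^{-1/2}=r^{-1/2}e^{i\phi}\ \text{ on }J_+,\qquad z\xi^{-1/2}=i\,r^{-1/2}e^{-i\phi}\ \text{ on }J_-.$$

The argument of the cosine in $\Phi$ has real part $\omega s-\pi/2+O(\omega)$. Its imaginary part on $J_\pm$ is
$$\omega\Big(\pm\psi+\frac\pi4\cos2x\Big)=\omega\big(\eta_\pm+O(\varrho)\big),\qquad\eta_+=\frac{3\pi}4,\quad\eta_-=-\frac\pi4.$$
Since $\cos(a+ib)=\cos a\cosh b-i\sin a\sinh b$, the cosine equals $C_1+iC_2$ with
$$C_1=\sin\omega s+O(\omega),\qquad C_2=\omega\big(\eta_\pm\cos\omega s+O(\varrho)\big).$$

On $J_+$ we have $\sqrt r\,v=C_1\sin\phi+C_2\cos\phi$. On $J_-$ we have $\sqrt r\,u=C_1\sin\phi-C_2\cos\phi$. Moreover, $C_1\sin\phi=O(\omega(1+s)e^{-s})=O(\omega\varrho)$. Therefore
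$$\begin{aligned}rv^2&=\omega^2\big(\eta_+^2\cos^2\omega s+O(\varrho)\big)&&\text{on }J_+,\\ ru^2&=\omega^2\big(\eta_-^2\cos^2\omega s+O(\varrho)\big)&&\text{on }J_-,\\ r|\Phi|^2&=\sin^2\omega s+O(\varrho)&&\text{on both}.\end{aligned}$$

**Step 3: integration.** Both $\sin^2\omega s$ and $\cos^2\omega s$ have integral $\ell/2+O(1)$ over the range of $s$. By (16) and $\eta_+^2+3\eta_-^2=3\pi^2/4$,
$$\frac12\int_0^{\pi/2}|\Phi|^2=\frac\ell8+O(1),\qquad\int_{J_+}v^2+3\int_{J_-}u^2=\frac{3\pi^4}{16\,\ell^2}\Big(\frac\ell8+O(1)\Big).$$
Substituting into (15) gives
$$\mathcal I=\frac1{8\ell}\Big(\frac{3\pi^4}8-c\Big)+O(\ell^{-2}). \tag{17}$$

**Step 4: passing to matrices.** Work in $L^2(d\theta/2\pi)$, with norm $\|\cdot\|$. Let $\Pi$ project onto the span of $e_j=e^{ij\theta}$ for $1\le j\le n$. Let $T_n(\varphi)$ be the Toeplitz matrix of $g\mapsto\Pi(\varphi g)$ in this basis. Set
$$A=T_n(w),\qquad M=T_n(\Phi).$$
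Since $w$ is real and even, $A$ is real symmetric, and $I\preceq A\preceq\kappa I$. The matrix $M$ is real and strictly triangular, with $S=T_n(u)$ and $K=T_n(iv)$. Thus
$$q_A(M)=3\,\mathrm{tr}(SAS)-\mathrm{tr}(K^\top AK)=\sum_{j=1}^n\int w\,\Big(3|\Pi(ue_j)|^2-|\Pi(ve_j)|^2\Big)\frac{d\theta}{2\pi}.$$

Without $\Pi$, each summand would equal $2\mathcal I/\pi$. For any $g$, removing $\Pi$ changes $\int w|\Pi g|^2\,d\theta/2\pi$ by at most $2\kappa\|g\|\,\|g-\Pi g\|$. The Fourier coefficients of $u$ and $v$ at $\pm k$ have modulus $|\Phi_k|/2$. So
$$\sum_{j=1}^n\|ue_j-\Pi(ue_j)\|^2\le\frac12\sum_{k\ge1}k\,\Phi_k^2\le\frac12\|\Phi\|\,\|\Phi'\|,$$
and the same bound holds for $v$.

Step 3 gives $\|\Phi\|=O(\ell^{1/2})$. On the circle, the argument of the cosine has bounded imaginary part, so differentiation gives $|\Phi'|=O(r^{-3/2})$. Hence $\|\Phi'\|=O(1/\delta)$. The Cauchy-Schwarz inequality over $j$ now yields
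$$\frac{q_A(M)}n=\frac2\pi\,\mathcal I+O\big(\ell^{3/4}(n\delta)^{-1/2}\big)=\frac2\pi\,\mathcal I+O(\ell^{-3}).$$
By (17), this is negative for large $n$. Together with Sections A and B, this proves Theorem 1. ∎

## D Proof for Section 3.2: The AI metric and higher powers

**Proof of Proposition 2.** If $A=aI$ with $a\ge0$, both costs are Euclidean convex and have positive semidefinite gradients. Both geometries have $\gamma''(0)\succeq0$, so (2) holds.

If $A$ is not a multiple of $I$, choose an orthonormal basis in which $A_{12}\ne0$. Using block diagonal geodesics that are constant outside the leading $2\times2$ block, we may assume $n=2$. Let $X=\mathrm{diag}(x_1,x_2)=\mathrm{diag}(1,\delta)$, and fix $b\in\mathbb R$.

On $\mathcal M_{\rm ai}$, take $U=\begin{pmatrix}0&b\\b&1\end{pmatrix}$. As $\delta\to0$, we have $\delta\gamma''(0)\to\begin{pmatrix}b^2&b\\b&1\end{pmatrix}$. Hence
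$$\delta\,(f_A\circ\gamma)''(0)\to2bA_{12}+2b^2A_{11}.$$

On $\mathcal M_{\rm bw}$, take $L=\begin{pmatrix}0&b\\b&1/(2\delta)\end{pmatrix}$. Then
$$U=\begin{pmatrix}0&b(1+\delta)\\b(1+\delta)&1\end{pmatrix},\qquad W:=\gamma''(0)=\begin{pmatrix}2\delta b^2&b\\b&2b^2+1/(2\delta)\end{pmatrix}.$$
For $h(x)=x^p$, the Daleckii-Krein formula in terms of divided differences reads
$$(\gamma^p)''(0)_{ik}=2\sum_jh[x_i,x_j,x_k]\,U_{ij}U_{jk}+h[x_i,x_k]\,W_{ik}.$$
Since $p>2$, we have $h\in C^2[0,1]$, $h''(0)=0$ and $h'(\delta)/\delta\to0$. Also $h[1,0]=h[1,0,0]=1$ and $h[1,1,0]=p-1$. Therefore
$$\mathrm{tr}\big(A\,(\gamma^p)''(0)\big)\to6bA_{12}+2b^2\big((p-1)A_{11}+A_{22}\big).$$

Both limits are negative when $|b|$ is small and $bA_{12}<0$. ∎

## E Proofs for Sections 3.3 and 3.4: The shift geometry

**Proof of Theorem 2.** (a) Fix a traceless $Y\in\mathbb S^n$. The map $\tau\mapsto\log\det(Y+\tau I)$ is a bijection from $(-\lambda_n(Y),\infty)$ onto $\mathbb R$, with positive derivative. So $X\mapsto(X^\circ,\log\det X)$ is a bijection onto $\{Y\in\mathbb S^n:\mathrm{tr}Y=0\}\times\mathbb R$. Its differential $U\mapsto(U^\circ,\mathrm{tr}(X^{-1}U))$ is injective, so it is a diffeomorphism. The pullback of the Euclidean metric is (4).

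(b) Along a geodesic, $\gamma^\circ$ and $\log\det\gamma$ are affine in $t$. The first fact makes $\gamma''$ a multiple of $I$. The second gives $\mathrm{tr}(\gamma^{-1}\gamma'')=\mathrm{tr}(\gamma^{-1}\gamma'\gamma^{-1}\gamma')$. Hence
$$\gamma''=\frac{\mathrm{tr}(\gamma^{-1}\gamma'\gamma^{-1}\gamma')}{\mathrm{tr}(\gamma^{-1})}\,I, \tag{18}$$
and the coefficient is positive unless $\gamma$ is constant.

The geodesic from $X_0$ to $X_1$ therefore has the form $\gamma(t)=(1-t)X_0+tX_1-d(t)I$. Here $d$ is concave and vanishes at $0$ and $1$, so $d\ge0$ on $[0,1]$. Thus
$$f(\gamma(t))\le f\big((1-t)X_0+tX_1\big)\le(1-t)f(X_0)+tf(X_1).$$
Adding $c\log\det$, which is affine along geodesics, preserves this inequality.

The listed costs are Euclidean convex. For the last one, it is the sum of the $k$ largest values of $h(\lambda_j)$, a symmetric convex function of the eigenvalues. They are also non-decreasing along $I$. For $f_A$, the derivative in that direction is $2\,\mathrm{tr}(AX)\ge0$.

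(c) The set in question is a convex cone in $\mathbb S^n$. Suppose it were all of $\mathbb S^n$. Then every linear function would be affine along geodesics, so geodesics would be affinely parameterized straight lines. The geodesic $(1-t)I$ would leave the cone at $t=1$, contradicting completeness. A convex cone other than the whole space lies in a closed half-space. For $g_{\rm sh}$, equations (2) and (18) identify the cone as $\{\mathrm{tr}A\ge0\}$. ∎

**Proof of Theorem 3.** Since $\nabla f(X^*)=0$, equation (2) shows that the Rayleigh quotient of $\mathrm{Hess}f(X^*)$ is
$$\frac{\mathrm{tr}\big(\nabla^2f(X^*)[U]\,U\big)}{g_{\rm sh}(U,U)}.$$
On the hyperplane $\mathrm{tr}U=0$, we have $g_{\rm sh}(U,U)\ge\|U\|_{\rm F}^2$, so the quotient is at most $h_+$. On the hyperplane $\mathrm{tr}((X^*)^{-1}U)=0$, we have $g_{\rm sh}(U,U)\le\|U\|_{\rm F}^2$, so the quotient is at least $h_-$. By the Courant-Fischer theorem, the second largest eigenvalue is at most $h_+$ and the second smallest is at least $h_-$.

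Let $\vartheta_-$ and $\vartheta_+$ be the extreme eigenvalues, and put $G=1+\|(X^*)^{-1}\|_{\rm F}^2$. Since $g_{\rm sh}(U,U)\le G\|U\|_{\rm F}^2$, we have $\vartheta_-\ge h_-/G$.

After $m$ conjugate gradient steps, the relative error in the energy norm is at most the maximum of $|p|$ over the spectrum, for any polynomial $p$ of degree at most $m$ with $p(0)=1$. Following the standard treatment of isolated eigenvalues [AL86], take
$$p(x)=\Big(1-\frac x{\vartheta_-}\Big)\Big(1-\frac x{\vartheta_+}\Big)C_k(x).$$
Here $C_k$ is the Chebyshev polynomial of degree $k\ge1$ for $[h_-,h_+]$, normalized by $C_k(0)=1$. If $h_-=h_+$, take $C_k(x)=(1-x/h_-)^k$. In either case, $|C_k|\le2e^{-2k/\sqrt{\kappa_H}}$ on $[h_-,h_+]$.

The polynomial $p$ vanishes at $\vartheta_\pm$. At every other eigenvalue, its first factor has modulus at most $h_+/\vartheta_-\le\kappa_HG$, and its second has modulus at most $1$. So the relative error after $k+2$ steps is at most $2\kappa_HG\,e^{-2k/\sqrt{\kappa_H}}$, which gives the stated count. ∎
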